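\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\blr}{\texttt{BLUR}}

\title{Optimal Rates for Bi-Level Unlearning\\ with Unbounded Losses and Noisy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bi-level unlearning minimizes a retain loss over the minimizers of a forget loss. Reisizadeh et al.\ proved that their algorithm \blr{} drives the squared stationarity residual to $O(T^{-1/4})$ in $T$ steps, provided that gradients are exact and that both losses and both gradients are bounded. Later analyses of related methods are faster, but they still assume a bounded retain gradient. We remove this assumption. For smooth losses that are merely bounded below, we show that the unmodified \blr{} iteration converges at the rate $O(T^{-1/3})$, and that this rate is optimal. We then allow noise. With a capped multiplier and momentum, one sample per step suffices to reach accuracy $\eps$ with $O(\eps^{-4})$ samples when the retain gradient is bounded, compared with the best previous bound $O(\eps^{-7})$ under the same assumptions. Without the gradient bound, $O(\eps^{-6})$ samples suffice. Mean-squared smoothness improves these bounds to $O(\eps^{-3})$ and $O(\eps^{-9/2})$. All four are cases of one formula, which we prove to be the minimax complexity over all randomized first-order algorithms, up to universal constants, at all sufficiently small accuracies.
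\end{abstract}

\section{Introduction}
An unlearning method has to remove chosen knowledge from a trained model and leave the rest of the model usable. Reisizadeh et al.~\cite{blur} give removal the higher priority. They place a forget loss $f$ at the lower level of a bi-level problem and a retain loss $r$ at the upper level. Their algorithm, \blr, descends on $f$ and follows only the part of $\nabla r$ that is orthogonal to $\nabla f$. Their main theorem bounds the time average of $\|\nabla f\|^2+\|u\|^2$, where $u$ is the update direction, by $O(T^{-1/4})$.

\subsection{Challenges}
\noindent{\bf What if the Losses Are Unbounded?}
The theorem of~\cite{blur} assumes that $f$, $r$, $\nabla f$ and $\nabla r$ are bounded on the whole space. This excludes even quadratic losses, such as the representation losses of~\cite{wmdp} on a linear layer. Subsequent analyses~\cite{cao,ahmadi,cortild} all keep the bound on $\nabla r$, and they need it: forgetting can push $r$ uphill, and the bound limits the force with which $r$ pushes back. Without it, that force has to be controlled along the trajectory.

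\smallskip
\noindent{\bf What if the Gradients Are Sampled?}
The direction $u$ contains $\nabla f$ with a multiplier that blows up as $\nabla f\to0$. The multiplier therefore amplifies noise exactly where the algorithm is meant to go. Existing remedies~\cite{ahmadi,cortild} use very large batches at every step and come without lower bounds.

\subsection{Our Contributions}
\noindent{\bf (1).} We delete every boundedness assumption of~\cite{blur} other than boundedness from below, and we still improve the rate. Unmodified \blr{} achieves $O(T^{-1/3})$ (Theorem~\ref{thm:exact}). A schedule that uses no problem constant and no horizon achieves this rate up to logarithms, and speeds up to $\widetilde O(T^{-1/2})$ whenever $\nabla r$ happens to be bounded (Theorem~\ref{thm:free}).

\smallskip
\noindent{\bf (2).} We introduce Capped \blr, which uses one sample per step after an initial batch. A single bound covers bounded and unbounded retain gradients, separate noise levels for the two losses, and two standard noise models (Theorem~\ref{thm:stoch}).

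\smallskip
\noindent{\bf (3).} We prove a matching lower bound for all randomized algorithms (Theorem~\ref{thm:lower}). \textbf{Table~\ref{tab}} lists the resulting exponents.

\begin{table}[t]
\centering\small
\caption{Oracle calls needed for $(\eps,\eps)$-stationarity, measured in squared norms. MSS stands for mean-squared smoothness. We know of no earlier guarantee for both levels in the setting of the last column.}
\label{tab}
\begin{tabular}{l|cc|c}
\toprule
& \multicolumn{2}{c|}{\textbf{Bounded $\nabla r$}} & \textbf{No gradient bound}\\
\textbf{Gradients} & Earlier & This paper & This paper\\
\midrule
Exact & $O(\eps^{-4})$~\cite{blur}, $O(\eps^{-2})$~\cite{cao} & $\Theta(\eps^{-2})$ & $\Theta(\eps^{-3})$\\
Only $\nabla r$ noisy & $O(\eps^{-4})$~\cite{cortild} & $\Theta(\eps^{-5/2})$ & $\Theta(\eps^{-3})$\\
Only $\nabla r$ noisy, MSS & $O(\eps^{-4})$~\cite{cortild} & $\Theta(\eps^{-2})$ & $\Theta(\eps^{-3})$\\
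Both noisy & $O(\eps^{-7})$~\cite{cortild} & $\Theta(\eps^{-4})$ & $\Theta(\eps^{-6})$\\
Both noisy, MSS & $O(\eps^{-8})$~\cite{ahmadi}, $O(\eps^{-7})$~\cite{cortild} & $\Theta(\eps^{-3})$ & $\Theta(\eps^{-9/2})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other Related Works}
\noindent\textbf{Exact Gradients.}
Apart from a sign constraint on the multiplier, \blr{} is an instance of the dynamic barrier method of Gong et al.~\cite{gong}. Cao et al.~\cite{cao} analyzed that method in discrete time and obtained $O(T^{-1/2})$ at both levels when $\nabla r$ is bounded. That rate is their result. Our proof of Theorem~\ref{thm:exact} also follows them in weighting the two descent inequalities according to the step size.

\smallskip
\noindent\textbf{Stochastic Gradients.}
Hsieh et al.~\cite{bloop} project against a moving average of the lower-level gradient and give a guarantee for the lower level only. Ahmadi et al.~\cite{ahmadi} and Cortild et al.~\cite{cortild} are the closest to our second contribution. Both keep the multiplier bounded by regularizing its denominator. The former need $O(\eps^{-6})$ forget samples in the most favorable case of a ``rare-visit'' assumption on the trajectory, and $O(\eps^{-8})$ without it, using variance reduction. The latter need $O(\eps^{-7})$ forget samples and $O(\eps^{-4})$ retain samples with no such assumption. Our estimators are ordinary momentum and STORM~\cite{storm}, and our tuning-free schedule is modeled on AdaGrad-Norm~\cite{ward}.

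\smallskip
\noindent\textbf{Lower Bounds.}
We use the zero-chain method of Carmon et al.~\cite{carmon}, together with the Bernoulli oracles and smooth progress indicators of Arjevani et al.~\cite{arjevani}. What we add is the way in which the two losses are coupled. All constructions are proved in full below.

\section{Unlearning as a Bi-level Optimization Problem}
\subsection{Preliminaries}
Starting from a pre-trained model $\theta_0\in\R^d$, we consider
\[
\min_{\theta\in\Theta}r(\theta),\qquad \Theta=\arg\min_{\theta\in\R^d}f(\theta).
\]
Neither loss is assumed convex, so the goal is approximate stationarity.

\begin{definition}\label{def:stat}
A point $\theta$ is \emph{$(\epsilon_0,\epsilon_1)$-stationary} if, for some $\zeta\ge0$,
\[
\|\nabla f(\theta)\|^2\le\epsilon_0,\qquad \|\nabla r(\theta)+\zeta\nabla f(\theta)\|^2\le\epsilon_1 .
\]
It is \emph{weakly} $(\epsilon_0,\epsilon_1)$-stationary if this holds for some $\zeta\in\R$.
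\end{definition}
The first notion is that of~\cite{cao,ahmadi,cortild}. The second is the one controlled by the theorem of~\cite{blur}.

\begin{assumption}[\textbf{Losses}]\label{asm:f}
For constants $L_f,L_r,\Delta_f>0$, $\Delta_r\ge0$ and $G\in(0,\infty]$:
\begin{enumerate}[(a)]
\item $\nabla f$ is $L_f$-Lipschitz and $\nabla r$ is $L_r$-Lipschitz;
\item $f(\theta_0)-\inf f\le\Delta_f$ and $r(\theta_0)-\inf r\le\Delta_r$;
\item $\|\nabla r\|\le G$ everywhere. The value $G=\infty$ is allowed and imposes no condition.
\end{enumerate}
\end{assumption}

\begin{assumption}[\textbf{Oracle}]\label{asm:o}
One call specifies at most two points, draws a fresh sample $\xi$, and returns $\nabla f(\cdot;\xi)$ and $\nabla r(\cdot;\xi)$ at those points. These vectors are unbiased, with variances at most $\sigma_f^2$ and $\sigma_r^2$. We index two models by $\nu$. In model $\nu=1$ nothing more is assumed. In model $\nu=\frac12$ (MSS) we also assume
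\[
\E\|\nabla f(\theta;\xi)-\nabla f(\theta';\xi)\|^2\le L_f^2\|\theta-\theta'\|^2
\]
for all $\theta,\theta'$, and likewise for $r$ with $L_r$.
\end{assumption}
It makes no difference to our results whether the noises of the two losses are independent.

\subsection{The Size of the Multiplier}
The next example shows why a bound on $\nabla r$ changes the difficulty of the problem.

\begin{example}
Let $\epsilon_0,\epsilon_1\le\frac18$, and let $h$ be smooth and bounded below. Starting at $y=0$, consider
\[
f(y,z)=\tfrac12(2\sqrt{\epsilon_0}\,y-1)^2+h(z),\qquad r(y,z)=\tfrac12y^2 .
\]
At a weakly stationary point, $|\partial_yf|\le\sqrt{\epsilon_0}$ forces $\partial_yr=y\ge1/(4\sqrt{\epsilon_0})$. Cancelling this derivative requires $|\zeta|\ge1/(8\epsilon_0)$. Hence $\|\nabla h(z)\|^2\le64\epsilon_0^2\epsilon_1$, which is far more than the lower level alone asks for.
\end{example}

In general, the relevant retain gradient and the relevant multiplier have sizes
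\begin{equation}\label{eq:Lambda}
H:=\min\Big\{G,\frac{L_r\Delta_f}{\sqrt{\epsilon_0}}\Big\},\qquad \Lambda:=\frac H{\sqrt{\epsilon_0}} .
\end{equation}
We will show that the complexity of the problem is $\cN_\nu:=\cN^f_\nu+\cN^r_\nu$, where
\begin{equation}\label{eq:N}
\cN^f_\nu:=\frac{\Lambda^2L_f\Delta_f}{\epsilon_1}\Big(1+\frac{\Lambda^2\sigma_f^2}{\epsilon_1}\Big)^{\nu},\qquad
\cN^r_\nu:=\frac{\Lambda L_r\Delta_f}{\epsilon_1}\Big(1+\frac{\sigma_r^2}{\epsilon_1}\Big)^{\nu}.
\end{equation}
The phrase \emph{for small accuracies} means that $\epsilon_0,\epsilon_1\le\bar\epsilon$, where $\bar\epsilon>0$ depends only on the constants in the two assumptions. No relation between $\epsilon_0$ and $\epsilon_1$ is imposed. As $\bar\epsilon\to0$, we have $\Lambda\to\infty$ and $\epsilon_1/H^2\to0$ uniformly.

\section{\blr{} and Capped \blr: Methods and Analysis}
With exact gradients, \blr~\cite{blur} performs the update
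\begin{equation}\label{eq:blur}
\theta_{t+1}=\theta_t-\eta u_t,\qquad u_t=\nabla r(\theta_t)+\zeta_t\nabla f(\theta_t),\qquad
\zeta_t=\gamma-\frac{\langle\nabla f(\theta_t),\nabla r(\theta_t)\rangle}{\|\nabla f(\theta_t)\|^2},
\end{equation}
where $\eta,\gamma>0$. We read the quotient as $0$ when its denominator vanishes.

For noisy gradients, \emph{Capped} \blr{} keeps estimates $g^f_t$ and $g^r_t$ of the two gradients and confines the multiplier to $[0,\lambda]$:
\begin{equation}\label{eq:cap}
\theta_{t+1}=\theta_t-\eta\hat u_t,\qquad \hat u_t=g^r_t+\zeta_tg^f_t,\qquad
\zeta_t=\min\Big\{\lambda,\ \max\Big\{0,\ \gamma-\frac{\langle g_t^f,g_t^r\rangle}{\|g_t^f\|^2}\Big\}\Big\}.
\end{equation}
The estimate $g_0^f$ is an average of $\lceil1/\beta_f\rceil$ samples, and afterwards
\begin{equation}\label{eq:est}
g^f_{t+1}=\nabla f(\theta_{t+1};\xi_{t+1})+(1-\beta_f)\big(g_t^f-\nabla f(\theta'_t;\xi_{t+1})\big).
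\end{equation}
Here $\theta_t'=\theta_{t+1}$ if $\nu=1$, which gives momentum, and $\theta_t'=\theta_t$ if $\nu=\frac12$, which gives STORM. The estimate $g_t^r$ is formed in the same way with a parameter $\beta_r$.

Whenever the cap is inactive, $\langle g^f_t,\hat u_t\rangle\ge\gamma\|g_t^f\|^2$, so forgetting keeps its priority. For $\gamma<\lambda$, the cap can be active only if $\|g_t^f\|\le\|g_t^r\|/(\lambda-\gamma)$, that is, once the estimated forget gradient is already small.

\subsection{Convergence Analysis with Exact Gradients}
We bound the same quantity as~\cite{blur}, namely
\[
\cE_T:=\frac1T\sum_{t=0}^{T-1}\Big[\|\nabla f(\theta_t)\|^2+\|u_t\|^2\Big].
\]

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{asm:f} hold, and let $\eta L_r\le\frac12$ and $\eta\gamma L_f\le\frac18$. Put $\bar V=\Delta_f+2L_f\eta\Delta_r$. For every $T\ge1$, the iterates of~\eqref{eq:blur} satisfy
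\begin{equation}\label{eq:thm1}
\sum_{t=0}^{T-1}\Big[\frac{\eta\gamma}2\|\nabla f(\theta_t)\|^2+L_f\eta^2\|u_t\|^2\Big]
\le\min\Big\{\bar Ve^{4L_fL_r\eta^2\gamma T},\ \bar V+4L_f^2G^2\eta^3\gamma T\Big\}.
\end{equation}
In particular, let $T\ge\max\{L_r^2/L_f^2,\,8L_f/L_r\}$, $\eta=\frac12(L_f^2L_rT)^{-1/3}$ and $\gamma=2L_f\eta$. Then, even if $G=\infty$,
\begin{equation}\label{eq:third}
\cE_T\le11\,\Delta_f\Big(\frac{L_fL_r^2}{T}\Big)^{1/3}+11\,\Delta_r\Big(\frac{L_f^2L_r}{T^2}\Big)^{1/3}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:free}
Let Assumption~\ref{asm:f} hold. Run~\eqref{eq:blur} with
\[
\eta_t=\gamma_t=Z_t^{-1/4},\qquad Z_t=\sum_{s=0}^t\big(1+\|\nabla r(\theta_s)\|^2\big).
\]
There is a constant $\bar C$, depending only on $L_f,L_r,\Delta_f,\Delta_r$, such that for all $T\ge2$,
\[
\cE_T\le\bar C\min\big\{T^{-1/3}(\log T)^{5/3},\ (1+G)\,T^{-1/2}\log T\big\}.
\]
\end{theorem}
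Both theorems are proved in Appendix~\ref{ap:exact}.

\begin{remark}
Both theorems remain true if $\zeta_t$ is replaced by $\max\{\zeta_t,0\}$. They then concern the method of~\cite{gong,cao} and give stationarity with a nonnegative multiplier. If $G<\infty$, the second bound in~\eqref{eq:thm1} with $\eta=\gamma\asymp T^{-1/4}$ recovers the rate $O(T^{-1/2})$ of~\cite{cao}.
\end{remark}

\subsection{Convergence Analysis with Stochastic Gradients}
For Capped \blr, $u_t:=\nabla r(\theta_t)+\zeta_t\nabla f(\theta_t)$ denotes the \emph{true} residual at the multiplier~\eqref{eq:cap}. We choose
\begin{equation}\label{eq:par}
\begin{gathered}
\lambda=300\Lambda,\qquad \tau=\frac{\epsilon_1}{108},\qquad
\frac1{\beta_f}=1+\frac{\lambda^2\sigma_f^2}\tau,\qquad \frac1{\beta_r}=1+\frac{\sigma_r^2}\tau,\\
\frac1\eta=4\big(\lambda L_f\beta_f^{-\nu}+L_r\beta_r^{-\nu}\big),\qquad
\Delta=\Delta_r+\lambda\Delta_f,\qquad T=\Big\lceil\frac{\Delta}{\eta\tau}\Big\rceil .
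\end{gathered}
\end{equation}

\begin{theorem}\label{thm:stoch}
Let Assumptions~\ref{asm:f} and~\ref{asm:o} hold, and suppose that $\epsilon_1\le H^2$ and $\Delta_r\le\Lambda\Delta_f$. For every $\gamma\ge\epsilon_1/(\lambda\epsilon_0)$, Capped \blr{} with parameters~\eqref{eq:par} satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\theta_t)\|^2\le\epsilon_0,\qquad
\frac1T\sum_{t=0}^{T-1}\E\|u_t\|^2\le\epsilon_1 ,
\]
and $T\le C\cN_\nu$ for a universal constant $C$. For small accuracies, the total number of calls, including the initial batch, is also at most $C\cN_\nu$.
\end{theorem}
The proof is given in Appendix~\ref{ap:stoch}.

\begin{remark}\label{rem:markov}
Run the method with targets $(\epsilon_0/5,\epsilon_1/5)$ and return a uniformly random iterate. By Markov's inequality, the output is $(\epsilon_0,\epsilon_1)$-stationary with probability at least $3/5$. The cost changes only by a constant factor.
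\end{remark}

\begin{remark}
When $\epsilon_0=\epsilon_1$, any $\gamma\ge1/\lambda$ is admissible, so $\gamma$ need not shrink with the accuracy. The Lyapunov function in the proof is the classical penalty $r+\lambda f$, and the proof also covers the fixed weight $\zeta_t\equiv\lambda$. The theorem shows that the adaptive multiplier of \blr, once capped, provides the priority property at no cost in the rate.
\end{remark}

\section{Lower Bounds}
An \emph{algorithm} is any randomized rule, defined in every dimension, that makes adaptive oracle calls and then outputs a point. It may know all constants in the two assumptions. It may also observe the sampled loss values at its query points.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Fix $\nu\in\{1,\frac12\}$ and any constants in Assumptions~\ref{asm:f} and~\ref{asm:o}. For small accuracies, and for every algorithm that makes at most $c\,\cN_\nu$ calls, there is an instance satisfying both assumptions on which the output is $(\epsilon_0,\epsilon_1)$-stationary with probability at most $1/2$. With $\cN_\nu^f$ in place of $\cN_\nu$, the same holds for weak stationarity. In both cases the starting point is a global minimizer of $r$.
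\end{theorem}
The proof is given in Appendix~\ref{ap:lower}. The term $\cN_\nu^f$ comes from the mechanism of Example~1. The term $\cN^r_\nu$ needs a different idea, because a retain loss that starts at its minimum has no room in which to hide a hard problem. We let the forget loss create that room. A decrease of order $\sqrt{\epsilon_0}H/L_r$ in $f$ raises $r$ by order $H^2/L_r$ and activates a hard problem inside $r$. Solving that problem unlocks the next decrease of $f$, and the cycle repeats until the budget $\Delta_f$ is spent.

\begin{remark}
Theorem~\ref{thm:lower} and Remark~\ref{rem:markov} show that the minimax complexity is $\Theta(\cN_\nu)$. For $\epsilon_0=\epsilon_1=\eps$, we have $\Lambda\asymp\eps^{-1/2}$ if $G<\infty$ and $\Lambda\asymp\eps^{-1}$ if $G=\infty$, which gives Table~\ref{tab}. With exact gradients and $G=\infty$, we get $\cN_\nu^f=L_fL_r^2\Delta_f^3/\eps^3$. Since a random iterate is weakly $(3\cE_T,3\cE_T)$-stationary with probability at least $2/3$, the leading term of~\eqref{eq:third} is optimal up to a universal constant.
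\end{remark}

\section{Conclusion}
We showed that \blr{} needs no upper bounds on the losses or their gradients, and that it is optimal without them. A cap on the multiplier extends it to sampled gradients with the optimal complexity~\eqref{eq:N}. The results have some limits. They assume globally Lipschitz gradients, and the stochastic parameters depend on the problem constants. The lower bounds use high-dimensional instances in which $f$ is unbounded above, and the term $\cN_\nu^r$ is proved necessary only for nonnegative multipliers. We report no experiments.

\begin{thebibliography}{99}\small
\bibitem{ahmadi} M.~M. Ahmadi, J.~Cao, A.~Mokhtari, and E.~Yazdandoost Hamedani. Stochastic dynamic barrier perturbed gradient methods for nonconvex simple bilevel optimization. arXiv:2607.10957, 2026.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.
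\bibitem{cao} J.~Cao, R.~Jiang, E.~Yazdandoost Hamedani, and A.~Mokhtari. On the complexity of finding stationary points in nonconvex simple bilevel optimization. \emph{NeurIPS}, 2025. arXiv:2507.23155.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem{cortild} D.~Cortild, M.~Staudigl, J.~Peypouquet, and C.~Cartis. Stochastic nonconvex bilevel optimization: Improved rates without rare-visit assumption. arXiv:2609.06580, 2026.
\bibitem{storm} A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex SGD. \emph{NeurIPS}, 2019.
\bibitem{gong} C.~Gong, X.~Liu, and Q.~Liu. Automatic and harmless regularization with constrained and lexicographic optimization: A dynamic barrier approach. \emph{NeurIPS}, 2021.
\bibitem{bloop} Y.-G. Hsieh, J.~Thornton, E.~Ndiaye, M.~Klein, M.~Cuturi, and P.~Ablin. Careful with that scalpel: Improving gradient surgery with an EMA. \emph{ICML}, 2024.
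\bibitem{wmdp} N.~Li et al. The WMDP benchmark: Measuring and reducing malicious use with unlearning. \emph{ICML}, 2024.
\bibitem{blur} H.~Reisizadeh, J.~Jia, Z.~Bu, B.~Vinzamuri, A.~Ramakrishna, K.-W. Chang, V.~Cevher, S.~Liu, and M.~Hong. BLUR: A bi-level optimization approach for LLM unlearning. arXiv:2506.08164, 2025.
\bibitem{ward} R.~Ward, X.~Wu, and L.~Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. \emph{JMLR}, 21, 2020.
\end{thebibliography}

\appendix
\section{The Preliminaries}\label{ap:pre}
In Appendices~\ref{ap:pre}--\ref{ap:stoch} we subtract constants so that $\inf f=\inf r=0$. We write $f_t=f(\theta_t)$ and $\nabla f_t=\nabla f(\theta_t)$, and similarly for $r$. A gradient step of length $1/L_r$ cannot make $r$ negative, and likewise for $f$. Hence
\begin{equation}\label{eq:self}
\|\nabla r\|^2\le2L_r\,r,\qquad \|\nabla f\|^2\le 2L_f\,f .
\end{equation}

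\begin{lemma}\label{lm:step}
Let $\eta L_r\le\frac12$ and $\eta\gamma L_f\le\frac18$. One step of~\eqref{eq:blur}, with multiplier $\zeta_t$ or $\max\{\zeta_t,0\}$, satisfies
\[
f_{t+1}+2L_f\eta\, r_{t+1}\le f_t+2L_f\eta\, r_t-\frac{\eta\gamma}2\|\nabla f_t\|^2-L_f\eta^2\|u_t\|^2+4L_f^2\eta^3\gamma\|\nabla r_t\|^2 .
\]
\end{lemma}
\begin{proof}
We first check that
\begin{equation}\label{eq:align}
\langle\nabla f_t,u_t\rangle\ge\gamma\|\nabla f_t\|^2,\qquad
\langle\nabla r_t,u_t\rangle\ge\|u_t\|^2-\gamma^2\|\nabla f_t\|^2-\gamma\|\nabla f_t\|\|\nabla r_t\| .
\end{equation}
With multiplier $\zeta_t$, the first relation is an equality. Consequently
\[
\langle\nabla r_t,u_t\rangle=\|u_t\|^2-\zeta_t\gamma\|\nabla f_t\|^2=\|u_t\|^2-\gamma^2\|\nabla f_t\|^2+\gamma\langle\nabla f_t,\nabla r_t\rangle ,
\]
which gives the second. If a negative $\zeta_t$ is replaced by $0$, then $u_t=\nabla r_t$, and both relations are immediate.

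By smoothness, \eqref{eq:align} and $\eta L_r\le\frac12$,
\begin{align*}
f_{t+1}&\le f_t-\eta\gamma\|\nabla f_t\|^2+\tfrac12L_f\eta^2\|u_t\|^2,\\
r_{t+1}&\le r_t-\tfrac34\eta\|u_t\|^2+\eta\gamma^2\|\nabla f_t\|^2+\eta\gamma\|\nabla f_t\|\|\nabla r_t\| .
\end{align*}
Add $2L_f\eta$ times the second line to the first. The claim follows from $2L_f\eta\gamma\le\frac14$ and
\[
2L_f\eta\|\nabla f_t\|\|\nabla r_t\|\le\tfrac14\|\nabla f_t\|^2+4L_f^2\eta^2\|\nabla r_t\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:est}
For Capped \blr, let $e_t^f=g_t^f-\nabla f_t$ and $U_n=\sum_{t<n}\E\|\hat u_t\|^2$. Then
\[
\sum_{t<n}\E\|e^f_t\|^2\le2n\beta_f\sigma_f^2+2\beta_f^{-2\nu}L_f^2\eta^2U_n .
\]
The analogous bound holds for $e_t^r=g_t^r-\nabla r_t$.
\end{lemma}
\begin{proof}
We drop the label $f$ from $e,\beta,\sigma,L$. All second moments are finite by induction, because $0\le\zeta_t\le\lambda$. Let $w(\theta)=\nabla f(\theta;\xi_{t+1})-\nabla f(\theta)$. Given the past, $w(\theta_t)$ and $w(\theta_{t+1})$ have mean zero.

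If $\nu=1$, then $e_{t+1}=(1-\beta)(e_t+\nabla f_t-\nabla f_{t+1})+\beta w(\theta_{t+1})$. By convexity of the squared norm, the first summand has squared norm at most $(1-\beta)\|e_t\|^2+\beta^{-1}L^2\eta^2\|\hat u_t\|^2$.

If $\nu=\frac12$, then $e_{t+1}=(1-\beta)e_t+\beta w(\theta_{t+1})+(1-\beta)(w(\theta_{t+1})-w(\theta_t))$. The last difference has conditional second moment at most $L^2\eta^2\|\hat u_t\|^2$.

In both models, therefore,
\[
\E\|e_{t+1}\|^2\le(1-\beta)\E\|e_t\|^2+2\beta^2\sigma^2+2\beta^{1-2\nu}L^2\eta^2\E\|\hat u_t\|^2 .
\]
Since $\E\|e_0\|^2\le\beta\sigma^2$, unrolling gives
\[
\E\|e_t\|^2\le2\beta\sigma^2+2\beta^{1-2\nu}L^2\eta^2\sum_{s<t}(1-\beta)^{t-1-s}\E\|\hat u_s\|^2 .
\]
Summing over $t<n$ finishes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:free}}\label{ap:exact}
\noindent\textbf{Proof of Theorem~\ref{thm:exact}.}
Let $V_t=f_t+2L_f\eta r_t\ge0$. Let $Y_t$ be $V_t$ plus the first $t$ terms of the sum in~\eqref{eq:thm1}. Then $Y_0\le\bar V$, and Lemma~\ref{lm:step} gives
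\[
Y_{t+1}\le Y_t+4L_f^2\eta^3\gamma\|\nabla r_t\|^2 .
\]
Using $\|\nabla r_t\|\le G$ yields the second bound in~\eqref{eq:thm1}. For the first bound, \eqref{eq:self} gives
\begin{equation}\label{eq:boot}
\|\nabla r_t\|^2\le\frac{L_rV_t}{L_f\eta}.
\end{equation}
Since $V_t\le Y_t$, we obtain $Y_{t+1}\le(1+4L_fL_r\eta^2\gamma)Y_t$. This proves~\eqref{eq:thm1}.

For the stated $\eta$ and $\gamma$, the condition on $T$ implies both step-size conditions. Moreover, $4L_fL_r\eta^2\gamma T=1$ and $\eta\gamma/2=L_f\eta^2$. Hence $\cE_T\le e\bar V/(L_f\eta^2T)$, and~\eqref{eq:third} follows because $4e<11$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:free}.}
The constant $\bar C$ may change from line to line. Since $Z_t\ge t+1$, the conditions of Lemma~\ref{lm:step} hold for all $t\ge t_0:=\lceil\max\{16L_r^4,64L_f^2\}\rceil$.

At every step, $\eta_t\le1$ and $\|u_t\|\le\|\nabla f_t\|+\|\nabla r_t\|$. The sum $\|\nabla f_t\|+\|\nabla r_t\|$ therefore grows by a factor of at most $1+L_f+L_r$ per step. By~\eqref{eq:self} and smoothness, all gradients, directions and loss values up to time $t_0$ are bounded by $\bar C$. In particular, we may assume that $T>t_0$.

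Put $V_t=f_t+2L_f\eta_tr_t$ and $Z=Z_{T-1}$. Because $\eta_{t+1}\le\eta_t$ and $r\ge0$, Lemma~\ref{lm:step} telescopes. For $t_0\le t\le T$, it gives
\begin{equation}\label{eq:ada}
V_t+\sum_{s=t_0}^{t-1}\eta_s^2\Big[\tfrac12\|\nabla f_s\|^2+L_f\|u_s\|^2\Big]
\le\bar C+4L_f^2\sum_{s<T}\frac{\|\nabla r_s\|^2}{Z_s}\le\bar C\log(eZ).
\end{equation}
The last step uses $(Z_s-Z_{s-1})/Z_s\le\log(Z_s/Z_{s-1})$ for $s\ge1$.

Inequality~\eqref{eq:boot}, with $\eta_t$ in place of $\eta$, now yields $\|\nabla r_t\|^2\le\bar CZ^{1/4}\log(eZ)$ for all $t<T$. Summing over $t$ gives
\[
Z^{3/4}\le\bar CT\log(eZ).
\]
Since $\log(eZ)\le4Z^{1/4}$, we first get $Z\le\bar CT^2$. Thus $\log(eZ)\le\bar C\log T$, and in turn $Z\le\bar C(T\log T)^{4/3}$. We also have $Z\le(1+G^2)T$. Finally, $\eta_s^2\ge Z^{-1/2}$ for $s<T$, so~\eqref{eq:ada} gives $T\cE_T\le\bar C\sqrt Z\log T$. Inserting the two bounds on $Z$ proves the theorem. \qed

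\section{Proof of Theorem~\ref{thm:stoch}}\label{ap:stoch}
Define
\[
\Phi=r+\lambda f\ge0,\qquad X_t=\|e^r_t\|^2+\lambda^2\|e^f_t\|^2,\qquad \Pi_t=\gamma(\lambda-\zeta_t)\|g_t^f\|^2\ge0 .
\]

\noindent\textbf{Descent.}
If $\zeta_t<\lambda$, then $\zeta_t$ is at least its unclipped value, so $\langle g_t^f,\hat u_t\rangle\ge\gamma\|g_t^f\|^2$. Whether or not the cap is active, we thus have
\[
\langle g^r_t+\lambda g_t^f,\hat u_t\rangle=\|\hat u_t\|^2+(\lambda-\zeta_t)\langle g_t^f,\hat u_t\rangle\ge\|\hat u_t\|^2+\Pi_t .
\]
Also $\langle e_t^r+\lambda e_t^f,\hat u_t\rangle\le\frac14\|\hat u_t\|^2+2X_t$, and $\eta(L_r+\lambda L_f)\le\frac14$. Smoothness of $\Phi$ gives
\[
\Phi(\theta_{t+1})\le\Phi(\theta_t)-\tfrac\eta2\|\hat u_t\|^2-\eta\Pi_t+2\eta X_t .
\]
Lemma~\ref{lm:est} and~\eqref{eq:par} give $\sum_{t<n}\E X_t\le4n\tau+\frac18U_n$. Hence, for every $n\ge0$,
\begin{equation}\label{eq:master}
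\E\Phi(\theta_n)+\frac\eta4U_n+\eta\sum_{t<n}\E\Pi_t\le\Delta+8\eta n\tau .
\end{equation}
For $n<T$ we have $\eta n\tau\le\Delta$, so $\E\Phi(\theta_n)\le9\Delta$. By~\eqref{eq:self},
\begin{equation}\label{eq:rgrad}
\E\|\nabla r_n\|^2\le\min\{G^2,18L_r\Delta\}\qquad(n<T).
\end{equation}
Write $\operatorname{av}(\cdot)$ for the expectation averaged over $t<T$. Taking $n=T$ in~\eqref{eq:master} and using $\Delta\le\eta T\tau$, we find
\[
\operatorname{av}(\|\hat u_t\|^2)\le36\tau,\qquad \operatorname{av}(\Pi_t)\le9\tau,\qquad \operatorname{av}(X_t)\le9\tau .
\]

\noindent\textbf{The upper level.}
Since $0\le\zeta_t\le\lambda$, we have $\|u_t\|^2\le2\|\hat u_t\|^2+4X_t$. Therefore $\operatorname{av}(\|u_t\|^2)\le108\tau=\epsilon_1$.

\smallskip
\noindent\textbf{The lower level.}
If $\zeta_t\ge\lambda/2$, the identity $\zeta_t\nabla f_t=u_t-\nabla r_t$ gives
\[
\|\nabla f_t\|^2\le\frac8{\lambda^2}\big(\|u_t\|^2+\|\nabla r_t\|^2\big).
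\]
If $\zeta_t<\lambda/2$, then
\[
\|\nabla f_t\|^2\le2\|g_t^f\|^2+2\|e_t^f\|^2\le\frac{4\Pi_t}{\gamma\lambda}+\frac{2X_t}{\lambda^2}.
\]
The sum of the two right-hand sides is a bound in all cases. Averaging it and using~\eqref{eq:rgrad}, we obtain
\[
\operatorname{av}(\|\nabla f_t\|^2)\le\frac{9\epsilon_1+8\min\{G^2,18L_r\Delta\}}{\lambda^2}+\frac{\epsilon_1}{3\gamma\lambda}.
\]
The last term is at most $\epsilon_0/3$. If $H=G$, the minimum is at most $H^2$. Otherwise $\Lambda L_r\Delta_f=H^2$, and $\Delta\le301\Lambda\Delta_f$ shows that the minimum is at most $18\cdot301H^2$. Since $\lambda^2=90000H^2/\epsilon_0$ and $\epsilon_1\le H^2$, the first term is at most $(9+144\cdot301)\epsilon_0/90000<\epsilon_0/2$. Hence $\operatorname{av}(\|\nabla f_t\|^2)\le\epsilon_0$.

\smallskip
\noindent\textbf{The cost.}
By~\eqref{eq:par}, $\Delta/(\eta\tau)=O(\cN_\nu)$. Also $\cN_\nu\ge\Lambda L_r\Delta_f/\epsilon_1\ge H^2/\epsilon_1\ge1$, so $T=O(\cN_\nu)$. The initial batch costs $O(1+(\Lambda^2\sigma_f^2+\sigma_r^2)/\epsilon_1)$ calls. Since
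\[
\cN_\nu\ge\Lambda\Delta_f\big(\Lambda^2L_f\sigma_f+L_r\sigma_r\big)\epsilon_1^{-3/2},
\]
this cost is $O(\cN_\nu)$ once $\sigma_f\sqrt{\epsilon_1}\le\Lambda L_f\Delta_f$ and $\sigma_r\sqrt{\epsilon_1}\le\Lambda L_r\Delta_f$. These conditions, and the two hypotheses of the theorem, hold for small accuracies. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}
We take $\theta_0=0$ and write $\delta_0=\sqrt{\epsilon_0}$ and $\delta_1=\sqrt{\epsilon_1}$. The constants $B,C,C_0,C_1$, and those hidden in $\gtrsim$, are universal. The sample $\xi$ is Bernoulli with mean $p\in(0,1]$. Omitting the argument $\xi$ from a function denotes its mean. The \emph{$\nu$-smoothness} of a random function is the Lipschitz constant of its mean gradient if $\nu=1$, and its MSS constant if $\nu=\frac12$. By Jensen's inequality, the latter bounds the former.

\subsection{Building Blocks}
Fix an even $C^\infty$ function $S:\R\to[0,1]$ with $S(t)=0$ for $|t|\le1$ and $S(t)=1$ for $|t|\ge2$. For $m\ge2$, define
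\[
\psi_m(t)=\int_0^tS(s)\big(1-S(s/m)\big)\,ds,\qquad \psi=\psi_{16},\qquad \phi(t)=\int_0^t\big(1-S(s/16)\big)\,ds .
\]
These functions are nondecreasing, and their first two derivatives are bounded by $C$. We have $|\psi_m|\le2m$ and $\psi_m=0$ on $[-1,1]$. Moreover, $\psi_m'(t)=1$ for $2\le|t|\le m$, and $\psi_m'(t)=0$ for $|t|\ge2m$. Finally, $|\phi|\le32$ and $\phi'=1$ on $[-16,16]$.

For $v=(v_0,\dots,v_n)$ and $1\le j\le n$, define
\[
W_j(v)=S(v_{j-1}/8)\Big[1-S\Big(2\sum_{i=j}^nS(v_i/2)\Big)\Big]\in[0,1].
\]
This is a smooth indicator of the event that $v_{j-1}$ is the last large coordinate.

\begin{lemma}\label{lm:W}
The following hold for every $n$.
\begin{enumerate}[(a)]
\item $W_j$ is supported in the closed set $\{|v_{j-1}|\ge8,\ |v_i|\le4\text{ for all }i\ge j\}$. These sets are pairwise disjoint.
\item $\|\nabla W_j\|\le C$ and $\|\nabla^2W_j\|\le C$. Also $\partial_iW_j=0$ whenever $|v_i|\ge16$.
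\item Suppose that $|v_0|>16$, that $|v_n|<2$, and that no $|v_i|$ lies in $[2,16]$. Then there is $j\ge1$ with $|v_j|<2$ such that, near $v$, $W_j=1$ and all other weights vanish.
\item On $\{|v_i|<2\text{ for all }i>j\}$, the weights $W_k$ with $k\ge j+2$ vanish, and the others depend only on $v_0,\dots,v_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (d), and the last claim in (b), follow directly from the definition. For (c), let $j-1$ be the last index with $|v_{j-1}|>16$, and use (a).

For the bounds in (b), let $q=\sum_{i\ge j}S(v_i/2)$. Its Hessian is diagonal and bounded. Since $S\ge0$, we have $(S')^2\le2\|S''\|_\infty S$, and hence $\|\nabla q\|^2\le Cq$. The derivatives of $1-S(2q)$ vanish unless $q\le1$. They are therefore bounded independently of $n$.
\end{proof}

For $x\in\R^n$, let $P_n(x)=\sum_{j=1}^nW_j(17,x)\,x_j$. By Lemma~\ref{lm:W}(a) and (b), $|P_n|\le4$, $\|\nabla P_n\|\le C$ and $\|\nabla^2P_n\|\le C$. Fix $B\ge1+\sup_{n,x}\|\nabla P_n(x)\|$, and set
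\[
h_n(x;\xi)=4+B\sum_{j=1}^n\big(32-\psi(x_j)\big)-\frac\xi pP_n(x).
\]

\begin{lemma}\label{lm:h}
The following hold for a universal constant $C_0$.
\begin{enumerate}[(a)]
\item $0\le h_n\le C_0n$, $\|\nabla h_n\|\le C_0\sqrt n$ and $\|\nabla^2h_n\|\le C_0$. The variance of $\nabla h_n(x;\xi)$ is at most $C_0^2(1/p-1)$, and the $\nu$-smoothness is at most $C_0p^{\nu-1}$.
\item If $|x_n|\le16$, then $\partial_jh_n(x)\le-1$ for some $j$.
\item For $0\le j<n$, on $\{|x_i|<1\text{ for all }i>j\}$, the function $h_n(\cdot;\xi)$ depends only on $x_1,\dots,x_{j+\xi}$.
\item $\partial_jh_n(x)=0$ whenever $|x_j|\ge32$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the bounds on $\psi$ and $P_n$, together with $\E(\xi/p-1)^2=1/p-1$. Part (c) follows from Lemma~\ref{lm:W}(d), and part (d) from Lemma~\ref{lm:W}(a) and (b).

For (b), suppose first that some $|x_j|$ lies in $[2,16]$. Then $\partial_jh_n=-B-\partial_jP_n\le-1$. Otherwise Lemma~\ref{lm:W}(c) gives an index $j$ such that $P_n$ equals the $j$th coordinate near $x$. Then $\partial_jh_n=-B\psi'(x_j)-1\le-1$.
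\end{proof}

\subsection{From Chains to Arbitrary Algorithms}
Consider smooth functions $\bar f(y,z;\xi)$ and $\bar r(y,z;\xi)$ on $\R\times\R^n$ that are bounded together with their first two derivatives. We call them a \emph{hard pair} if the following hold for some $\rho,A>0$.
\begin{enumerate}[(H1)]
\item The means are nonnegative, $\bar f(0)\le\Delta_f$, $\bar r(0)=0$ and $\|\nabla\bar r\|\le G/2$. The $\nu$-smoothness constants are at most $L_f/2$ and $L_r/2$. The gradient variances are at most $\sigma_f^2/4$ and $\sigma_r^2/4$, and a loss whose $\sigma$ is zero is deterministic.
\item For $0\le j<n$, on $\{|z_i|<\rho\text{ for all }i>j\}$, both functions depend only on $y,z_1,\dots,z_{j+\xi}$.
\item $\partial_{z_j}\bar f=\partial_{z_j}\bar r=0$ whenever $|z_j|\ge A$.
\item No point with $|z_n|<\rho$ is $(2\epsilon_0,2\epsilon_1)$-stationary.
\end{enumerate}

\begin{lemma}\label{lm:embed}
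Suppose that a hard pair exists. For every algorithm making $T\le n/(4p)$ calls, there is an instance satisfying Assumptions~\ref{asm:f} and~\ref{asm:o}, with $r(0)=\inf r$, on which the output is $(\epsilon_0,\epsilon_1)$-stationary with probability at most $1/2$. If (H4) holds for weak stationarity, so does the conclusion.
\end{lemma}
\begin{proof}
We hide each $z_j$ among $D$ coordinates. This plays the role of the random rotation in~\cite{carmon,arjevani}. Let $\theta=(y,w)$ with $w\in\R^{n\times D}$, equipped with the Euclidean norm. Draw $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,D\}$, and put $z_j=w_{j,I_j}$. For $R>R_0:=A\sqrt{2n}$, set
\[
\chi(w)=1-S(\|w\|/R),\qquad \omega(w)=\frac{L_f}8\big(\|w\|-R_0\big)_+^2,
\]
\[
f(\theta;\xi)=\chi(w)\bar f(y,z;\xi)+\omega(w),\qquad r(\theta;\xi)=\chi(w)\bar r(y,z;\xi).
\]

\emph{The instance is admissible.}
The means are nonnegative, $f(0)\le\Delta_f$ and $r(0)=0$. The gradient of $\omega$ is $L_f/4$-Lipschitz. The first two derivatives of $\chi$ are $O(1/R)$, uniformly in $D$. Multiplication by $\chi$ therefore increases each gradient bound, $\nu$-smoothness constant and standard deviation in (H1) by at most $O(1/R)$, and a deterministic loss stays deterministic. Both assumptions hold once $R$ is large. We also take $R$ so large that $\|w\|\ge R$ implies
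\[
\|\nabla f\|\ge\tfrac14L_f(R-R_0)-\sup\|\nabla(\chi\bar f)\|>\delta_0 .
\]
This choice of $R$ is independent of $D$ and of the indices.

\emph{Stationary points have $\|w\|<R$ and $|z_n|\ge\rho$.}
The first claim follows from the choice of $R$. For $\|w\|<R$, we have $\chi=1$ locally and $\nabla\omega=\kappa w$, where $\kappa\ge0$ vanishes unless $\|w\|>R_0$. Let $J$ be the set of positions $(j,I_j)$ with $|z_j|<A$, and let $J^c$ contain the other positions of $w$. Since $\|w_J\|^2\le R_0^2/2$, we have $\kappa\|w_J\|\le\kappa\|w_{J^c}\|$.

For real $s$ and $s'$, put $\Psi=s\nabla f+s'\nabla r$ and $\bar\Psi=s\nabla\bar f+s'\nabla\bar r$. By (H3), $\bar\Psi$ is supported on $y$ and $J$, and $\Psi=\bar\Psi+s\kappa(0,w)$. In particular, $\Psi_{J^c}=s\kappa w_{J^c}$. Hence
\[
\|\bar\Psi\|\le\|\Psi_{y,J}\|+|s|\kappa\|w_J\|\le\|\Psi_{y,J}\|+\|\Psi_{J^c}\|\le\sqrt2\,\|\Psi\| .
\]
Take $(s,s')=(1,0)$ and $(s,s')=(\zeta,1)$. If $\theta$ is $(\epsilon_0,\epsilon_1)$-stationary, then $(y,z)$ is $(2\epsilon_0,2\epsilon_1)$-stationary with the same multiplier. Now (H4) gives $|z_n|\ge\rho$.

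\emph{The algorithm does not reach such points.}
Let $j_t=\xi_1+\dots+\xi_t$, with $j_0=0$. By Markov's inequality, $j_T<n$ with probability at least $3/4$. Fix such samples, and fix the internal randomness of the algorithm.

Consider a simulated run in which call $t$ is answered using the functions obtained by substituting $z_i=0$ for all $i>j_t$. Regard the output as the point of round $T+1$. The simulated points of round $t$ depend on the indices only through $I_1,\dots,I_{j_{t-1}}$. Call such a point \emph{lucky} if $\|w\|<2R$ and $|w_{i,I_i}|\ge\rho$ for some $i>j_{t-1}$.

A vector of norm below $2R$ has at most $4R^2/\rho^2$ entries of magnitude at least $\rho$. Each point is therefore lucky with probability at most $4R^2/(\rho^2D)$. For $D\ge16(2T+1)R^2/\rho^2$, no point is lucky with probability at least $3/4$.

At a query point that is not lucky, either $\chi$ and $\nabla\chi$ vanish, or (H2) applies with $j=j_{t-1}$. In both cases the simulated values and gradients equal the true ones. If no point is lucky, the two runs coincide by induction. The output then has $\|w\|\ge2R$ or $|z_n|<\rho$, so it is not stationary.

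The success probability, averaged over the indices, is thus at most $1/2$. The same bound holds for some fixed choice of the indices.
\end{proof}

\subsection{The Forget Term}
Choose
\[
\alpha=\frac{200\delta_1}\Lambda,\quad \frac1p=1+\frac{\sigma_f^2}{4C_0^2\alpha^2},\quad a=\frac{2C_0\alpha p^{\nu-1}}{L_f},\quad
n=\Big\lfloor\frac{\Delta_f}{2C_0\alpha a}\Big\rfloor,\quad \ell=\frac H{16L_r},
\]
and define
\[
\bar f(y,z;\xi)=2\delta_0\ell\Big(1-\sin\frac y\ell\Big)+\alpha a\,h_n(z/a;\xi),\qquad
\bar r(y,z)=\frac{H\ell}{32}\Big(1-\cos\frac y\ell\Big).
\]
We have $a\le(2C_0\alpha+\sigma_f)/L_f$. So for small accuracies, $n\ge1$, $\delta_1\le H/128$ and $32L_r/\Lambda\le L_f/2$.

\emph{Conditions (H1)--(H3).}
The retain loss has gradient at most $H/32$ and smoothness $L_r/2$. The two summands of $\bar f$ involve different variables. Their $\nu$-smoothness constants are at most $32L_r/\Lambda$ and $L_f/2$, and the gradient variance is at most $\sigma_f^2/4$. Since $\delta_0H\le L_r\Delta_f$, we have $\bar f(0)\le\Delta_f/8+\Delta_f/2$. This proves (H1). Lemma~\ref{lm:h} gives (H2) and (H3) with $\rho=a$ and $A=32a$.

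\emph{Condition (H4), in the weak sense.}
Suppose that a point with $|z_n|<a$ is $(2\epsilon_0,2\epsilon_1)$-stationary with some multiplier $\zeta\in\R$. From $|\partial_y\bar f|\le\sqrt2\delta_0$ we get $|\cos(y/\ell)|\le1/\sqrt2$, and hence $|\partial_y\bar r|\ge H/(32\sqrt2)$. The $y$-component of the residual then forces
\[
|\zeta|\ge\frac{H/64-\delta_1}{\delta_0}\ge\frac\Lambda{128}.
\]
By Lemma~\ref{lm:h}(b), the $z$-component of the residual has norm at least $|\zeta|\alpha\ge\frac{200}{128}\delta_1>\sqrt2\delta_1$. This is a contradiction.

The pair is therefore hard, and
\begin{equation}\label{eq:lbf}
\frac np\gtrsim\frac{L_f\Delta_f}{\alpha^2}\,p^{-\nu}\gtrsim\cN_\nu^f .
\end{equation}

\subsection{The Retain Term}
Let $Q,K\ge1$ be integers and $p\in(0,1]$, all to be chosen below. Put
\[
m=\lceil Qp^{1-\nu}\rceil\le Q,\qquad N=mQ,\qquad n=KN .
\]
Split $x\in\R^n$ into consecutive blocks $x^1,\dots,x^K\in\R^N$. The last coordinate of each block acts as a gate that opens the next block. Write $v=(v_0,\dots,v_K)=(y,x^1_N,\dots,x^K_N)/m$, and define
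\begin{align*}
\tilde f(y,x)&=m\Big[32-\phi(v_0)+\sum_{k=1}^K\big(32-\psi(v_k)\big)\Big],\\
\tilde r(y,x;\xi)&=\sum_{k=1}^KW_k(v)\Big[h_N(x^k;\xi)+4m-\psi_{2m}(x_N^k)\Big].
\end{align*}
We have $0\le\tilde f\le128mK$, $\tilde r\ge0$ and $\tilde r(0)=0$. Every partial derivative of $\tilde f$ is nonpositive.

\emph{Derivative bounds.}
By Lemma~\ref{lm:W}(a), near any point at most one summand of $\tilde r$ is nonzero. The mean of its bracket has value at most $CN$, gradient at most $C\sqrt N$ and Hessian at most $C$. Its weight, as a function of $(y,x)$, has gradient at most $C/m$ and Hessian at most $C/m^2$. Hence
\[
\|\nabla\tilde r\|\le C\Big(\sqrt N+\frac Nm\Big)\le2CQ,\qquad
\|\nabla^2\tilde r\|\le C\Big(1+\frac{\sqrt N}m+\frac N{m^2}\Big)\le\frac{3CQ}m\le3Cp^{\nu-1}.
\]
The noise $\tilde r(\cdot;\xi)-\tilde r$ equals $(1-\xi/p)\sum_kW_k(v)P_N(x^k)$, and this sum has gradient and Hessian at most $C$. So there is a universal constant $C_1$ such that:
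\begin{itemize}
\item $\|\nabla\tilde r\|\le C_1Q$ and $\|\nabla^2\tilde f\|\le C_1/m$;
\item the gradient variance of $\tilde r(\cdot;\xi)$ is at most $C_1^2(1/p-1)$;
\item the $\nu$-smoothness of $\tilde r(\cdot;\xi)$ is at most $C_1p^{\nu-1}$.
\end{itemize}

\emph{Scaling.}
Choose
\[
\frac1p=1+\frac{\sigma_r^2}{16C_1^2\delta_1^2},\quad a=\frac{4C_1\delta_1p^{\nu-1}}{L_r},\quad
Q=\Big\lfloor\frac H{2048C_1\delta_1}\Big\rfloor,\quad K=\Big\lfloor\frac{\Delta_f}{256\delta_0am}\Big\rfloor,
\]
and set
\[
\bar f(y,z)=2\delta_0a\,\tilde f(y/a,z/a),\qquad \bar r(y,z;\xi)=2\delta_1a\,\tilde r(y/a,z/a;\xi).
\]
For small accuracies, $Q\ge1$. Since $aQp^{1-\nu}=4C_1\delta_1Q/L_r$, it follows that
\[
\frac H{1024L_r}\le am\le a+\frac H{512L_r}.
\]
Also $a\le(4C_1\delta_1+\sigma_r)/L_r$ and $\delta_0H\le L_r\Delta_f$. Thus $256\delta_0am\le256\delta_0a+\Delta_f/2\le\Delta_f$ for small accuracies, and so $K\ge1$.

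\emph{Condition (H1).}
We have $\bar f\le256\delta_0amK\le\Delta_f$. The smoothness of $\bar f$ is at most $2C_1\delta_0/(am)\le2048C_1L_r/\Lambda$, which is at most $L_f/2$ for small accuracies. For $\bar r$, the gradient is at most $2\delta_1C_1Q\le G/2$, the variance is at most $\sigma_r^2/4$, and the $\nu$-smoothness is at most $L_r/2$.

\emph{Conditions (H2) and (H3).}
Take $\rho=a$ and $A=32am$. From here on we work in the unscaled variables. Suppose that $|x_i|<1$ for all $i>j$, and that coordinate $j+1$ lies in block $k$. Then $|v_k|,\dots,|v_K|<1$, so $\tilde f$ depends only on $v_0,\dots,v_{k-1}$. By Lemma~\ref{lm:W}(d), the weights $W_l$ with $l>k$ vanish, and the others depend only on $v_0,\dots,v_{k-1}$. In block $k$ we have $\psi_{2m}(x^k_N)=0$, and Lemma~\ref{lm:h}(c) applies. This proves (H2). Condition (H3) follows from Lemma~\ref{lm:W}(b), Lemma~\ref{lm:h}(d), and the supports of $\psi'$ and $\psi_{2m}'$.

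\emph{Condition (H4).}
Let $|x_N^K|<1$. If $|v_0|\le16$, or if some $|v_k|$ with $k\ge1$ lies in $[2,16]$, then $\tilde f$ has a partial derivative equal to $-1$. In that case $\|\nabla\bar f\|\ge2\delta_0$, and the point is not $(2\epsilon_0,2\epsilon_1)$-stationary.

Otherwise Lemma~\ref{lm:W}(c) gives a block $k$ with $|x_N^k|<2m$ such that, locally,
\[
\tilde r=h_N(x^k)+4m-\psi_{2m}(x_N^k).
\]
If $|x_N^k|\le16$, Lemma~\ref{lm:h}(b) and $\psi_{2m}'\ge0$ give a partial derivative of $\tilde r$ that is at most $-1$. If $16<|x^k_N|<2m$, then $P_N$ vanishes near $x^k$ and $\psi_{2m}'(x_N^k)=1$. The derivative of $\tilde r$ in $x_N^k$ is then at most $-1$.

All partial derivatives of $\bar f$ are nonpositive. So for every $\zeta\ge0$, some coordinate of $\nabla\bar r+\zeta\nabla\bar f$ is at most $-2\delta_1$. This proves (H4).

The pair is therefore hard, and
\begin{equation}\label{eq:lbr}
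\frac np=\frac{KmQ}p\gtrsim\frac{\Delta_fQ}{\delta_0ap}\gtrsim\frac{HL_r\Delta_f}{\delta_0\delta_1^2}\,p^{-\nu}\gtrsim\cN_\nu^r .
\end{equation}

\subsection{Completing the Proof}
Apply Lemma~\ref{lm:embed} to the first pair if $\cN_\nu^f\ge\cN_\nu^r$, and to the second pair otherwise. Since $\max\{\cN^f_\nu,\cN^r_\nu\}\ge\cN_\nu/2$, the bounds~\eqref{eq:lbf} and~\eqref{eq:lbr} prove the first claim of Theorem~\ref{thm:lower}. The first pair alone proves the claim about weak stationarity. \qed

\end{document}
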